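# On separating clique inequalities for the three-index assignment problem: one algorithm for both types

Claude

*Autonomous unpublished manuscript*

**Abstract** Dokka, Mourtos and Spieksma showed that the clique inequalities of type I and type II for the axial three-index assignment polytope can be separated in $O(T)$ steps. Here the input is a point of the linear programming relaxation, given by its $T$ positive components. Their proof uses a different algorithm, with its own precomputed tables, for each type. We give a shorter proof, based on one lemma. Once a triple is fixed, type II separation becomes type I separation for a restriction of the given point, with a smaller right-hand side, so one routine handles both types. Within the same bound, it lists all violated inequalities of either type, and for type II it does not need the type I inequalities to hold.

## 1 Motivation

The points that a cutting plane algorithm passes to its separation routines are usually sparse. The three-index assignment problem has $n^3$ variables but only $3n$ equations, so an extreme point of its linear relaxation has at most $3n$ positive components. For this reason, Dokka, Mourtos and Spieksma [5] measure the cost of separation in the number $T$ of positive components. Their main result (Theorems 1 and 2 of [5]) is that, for any point of the relaxation, each of the two types of clique inequalities can be separated in $O(T)$ steps.

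This note gives a simpler proof of that result. We review earlier work (Section 2), explain the idea (Section 3) and fix notation (Section 4). The proof, which uses no result from the literature, is in Section 5.

## 2 An overview of earlier separation algorithms

Balas and Saltzman [2] introduced the two types of clique inequalities, proved that they define facets, and separated them in $O(n^4)$ steps. Balas and Qi [1] reduced this to $O(n^3)$, exploiting the fact that few components of a feasible point can be large.

The closest work is [5]. It has a preprocessing algorithm and a search algorithm for each type, and one lemma for each of these four algorithms.

- For type I, it tabulates three families of sums over lines of the cube and records which lines have weight above $\frac13$.
- For type II, it stores the three largest components at each index, as well as those above $\frac14$. It then orders the four variables of a violated inequality by size and locates them in nested loops. The analysis assumes that no type I inequality is violated, so that all four variables are positive.

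Both search algorithms read components of $x$ by their indices at unit cost. A journal article by the same authors [6] also gives bounds linear in $T$. We have not consulted its full text, and our comparisons refer to [5].

We take the thresholds $\frac13$ and $\frac14$, and the use of the symmetry of a type II clique, from [5]. Scanning the lists of the two ends of a pair, and charging the work to those lists, is familiar from triangle listing; see Chiba and Nishizeki [3]. Bucket grouping is standard [4]. Our contribution is the reduction of type II to type I, together with a type I routine that is general enough to support it.

## 3 The idea

In the notation recalled below, a clique of type II is *defined* as a triple $c$ together with the part of a type I clique $Q(d)$ that lies in a set $coQ(c)$. So if $y$ is the restriction of $x$ to $coQ(c)$, the type II inequality for $c$ and $d$ reads

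$$y(Q(d))\le 1-x_c .$$

This is a type I inequality with another right-hand side. That right-hand side can be tiny, but the total weight of $y$ is at most three times as large, and only this ratio affects the running time. It therefore suffices to solve the type I problem in a form that is invariant under scaling.

## 4 The 3-index assignment polytope

Let $I,J,K$ be disjoint sets of $n$ *indices* each, and let $V=I\times J\times K$. We also regard a triple $c=(i_c,j_c,k_c)$ as a set of three indices. The *row* $R(u)$ is the set of triples containing the index $u$. For indices $u,v$ from different sets, $R(u,v)=R(u)\cap R(v)$ is a *line*. The *weight* of $A\subseteq V$ under a vector $x$ is $x(A)=\sum_{c\in A}x_c$. The 3-index assignment polytope is the convex hull of the integer points of

$$P^n=\{x\in\mathbb R^V:\ x\ge 0,\ \ x(R(u))=1\text{ for all }u\in I\cup J\cup K\}.$$

For $c\in V$, put

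$$Q(c)=\{e\in V:|c\cap e|\ge2\},\qquad coQ(c)=\{e\in V:|c\cap e|=1\}.$$

**Definition 1** A *clique inequality of type I* is an inequality $x(Q(c))\le1$ with $c\in V$.

The set $Q(c)$ is the union of the three lines through $c$.

**Definition 2** A *clique inequality of type II* is an inequality $x(Q(c,d))\le1$, where $c,d\in V$ are disjoint and $Q(c,d)=\{c\}\cup(Q(d)\cap coQ(c))$.

The set $Q(c,d)$ consists of the four corners of the box $\{i_c,i_d\}\times\{j_c,j_d\}\times\{k_c,k_d\}$ that differ from $c$ in an even number of coordinates. Any two of them differ in an even number of coordinates, which gives the following.

**Remark 1** If $e\in Q(c,d)$ and $e'$ is the corner opposite to $e$, then $Q(c,d)=Q(e,e')$.

A point $x\in P^n$ is given by the list $sup(x)$ of triples with $x_c>0$, each stored with its value, and $T=|sup(x)|$. The $n$ disjoint rows $R(i)$, $i\in I$, all meet $sup(x)$, so $T\ge n$. Indices are numbered $1,\dots,3n$. An arithmetic operation, a comparison or an array access counts as one step. Inequalities are reported by giving $c$ or $(c,d)$, and repetitions are allowed.

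Our only tool is *grouping* a list of $m$ triples by one coordinate. We put each triple in the bucket of its index and note which buckets are used. These buckets are emptied when they are no longer needed, so the cost is $O(m)$. We use a constant number of arrays of $3n$ buckets, initialized once, at the very start, in $O(n)=O(T)$ steps.

## 5 Separating clique inequalities of type I and type II

### 5.1 Separation of clique inequalities of type I

Let $y\in\mathbb R^V$ be nonnegative and let $\beta\ge0$. Call a line *heavy* if its weight under $y$ exceeds $\beta/3$.

> **Algorithm 1** Listing the triples $d$ with $y(Q(d))>\beta$
>
> {Input: $sup(y)$ and $\beta$}
>
> 1. Group $sup(y)$ into the nonempty lists $L(u)=sup(y)\cap R(u)$.
> 2. Group each nonempty $L(i)$, $i\in I$, by the index in $J$. This gives the heavy lines $R(i,j)$ and their weights.
> 3. For each heavy line $R(i,j)$, take the triples of $L(i)$ and $L(j)$ that contain only one of $i,j$, and group them by their index $k\in K$. For each nonempty group, of weight $s_k$, output $(i,j,k)$ if $y(R(i,j))+s_k>\beta$.
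> 4. Repeat steps 2 and 3 for the lines of the other two directions.

**Lemma 1** *Let $y\ge0$ and $\beta\ge 0$. Suppose that, under $y$, every row has weight at most $3\beta$ and every line has weight at most $\beta$. Then Algorithm 1 outputs exactly the triples $d$ with $y(Q(d))>\beta$, and it takes $O(m+1)$ steps, where $m=|sup(y)|$.*

*Proof* The set $Q((i,j,k))$ is the disjoint union of $R(i,j)$ and the set of triples that contain $k$ and exactly one of $i,j$. Hence, in step 3,

$$y\big(Q((i,j,k))\big)=y(R(i,j))+s_k, \tag{1}$$

where $s_k=0$ if the group of $k$ is empty. So every output is correct.

Conversely, let $y(Q(d))>\beta$ with $d=(i,j,k)$. One of the three lines through $d$ is heavy, say $R(i,j)$. Its weight is at most $\beta$, so (1) gives $s_k>0$. Thus the group of $k$ is nonempty, and $d$ is output.

Steps 1 and 2 take $O(m+1)$ steps, and a heavy line $R(i,j)$ costs $O(|L(i)|+|L(j)|)$ in step 3. Parallel lines are disjoint, so a row contains at most eight heavy lines of one direction. Therefore

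$$\sum_{R(i,j)\text{ heavy}}\big(|L(i)|+|L(j)|\big)\le 8\sum_{i\in I}|L(i)|+8\sum_{j\in J}|L(j)|=16m .$$

The same bound holds for the other two directions. $\square$

**Theorem 1** *Given $sup(x)$ for any $x\in P^n$, all clique inequalities of type I violated by $x$ can be listed in $O(T)$ steps.*

*Proof* Every row has weight 1, and every line lies in a row. Apply Lemma 1 with $y=x$ and $\beta=1$. $\square$

### 5.2 Separation of clique inequalities of type II

> **Algorithm 2** Listing the violated clique inequalities of type II
>
> {Input: $sup(x)$}
>
> 1. Group $sup(x)$ into the lists $S(u)=sup(x)\cap R(u)$.
> 2. For each $c$ with $x_c>\frac14$, let $y$ equal $x$ on $coQ(c)$ and $0$ elsewhere, and extract $sup(y)$ from the three lists $S(u)$, $u\in c$. Run Algorithm 1 on $y$ with $\beta=1-x_c$, and report $(c,d)$ for each output $d$ that is disjoint from $c$.

**Theorem 2** *Given $sup(x)$ for any $x\in P^n$, all clique inequalities of type II violated by $x$ can be listed in $O(T)$ steps.*

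*Proof* Fix $c$, and let $y$ and $\beta$ be as in step 2. We first check that Lemma 1 applies. Since $y\le x$ and $y_c=0$, each of the three rows through $c$ has weight at most $\beta$ under $y$. These rows cover $coQ(c)$, so $y(V)\le3\beta$, and every row has weight at most $3\beta$. A line $R(i,j)$ lies in a row through $c$ if $i=i_c$ or $j=j_c$. Otherwise it meets $coQ(c)$ only in $(i,j,k_c)\in R(k_c)$. In both cases its weight under $y$ is at most $\beta$, and the other two directions are symmetric.

For $d$ disjoint from $c$, Definition 2 gives

$$x(Q(c,d))=x_c+y(Q(d)).$$

By Lemma 1, the iteration for $c$ therefore reports exactly the pairs $(c,d)$ with $x(Q(c,d))>1$. A violated type II clique has four triples, so one of them has value above $\frac14$. By Remark 1 this triple can be taken as $c$, and so the clique is reported.

By Lemma 1, the iteration for $c$ takes $O\big(\sum_{u\in c}|S(u)|\big)$ steps. Each row contains at most three triples of value above $\frac14$, so

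$$\sum_{c:\ x_c>1/4}\ \sum_{u\in c}|S(u)|\le3\sum_{u}|S(u)|=9T. \qquad\square$$

## 6 Conclusion

Both separation theorems of [5] follow from Lemma 1. It is applied to $x$ for type I, and to restrictions of $x$ of total size at most $9T$ for type II. The algorithms are deterministic and use $O(T)$ space. They need no hashing and no tables indexed by pairs or triples, because values are only read while a list is being scanned. Neither theorem depends on the other type of inequality being satisfied.

The equations defining $P^n$ were used only through $x(R(u))\le1$ and $T\ge n$. The same proofs therefore give $O(T+n)$ steps for the packing relaxation, in which every row has weight at most 1. We have not implemented the algorithms, and we do not treat the extensions to lifted 5-hole inequalities and to more than three indices that are mentioned in [5].
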